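# On the Optimal Contraction Lemma for Activation Layers in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how much a coordinatewise Lipschitz activation can increase the Rademacher complexity of an $\mathbb R^m$-valued class, when complexity is measured by the norm of a vector-valued Rademacher sum. In $\ell_p$ the optimal factor has order $m^{\min\{1/2,1/p\}}$. A Hadamard example attains this order for every nonlinear activation, and marks the limits of the contraction lemmas of Truong (2022). Our main result is that the example is extremal, in $\ell_p$ and in every normalized absolute norm. For $p<2$ this requires a new contraction lemma. In its simplest case, the $\ell_2$ complexity after an activation is at most a constant times the $\ell_1$ complexity before it, with no dependence on the width or the sample size.

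## 1. Introduction

Many generalization bounds for deep networks are proved by removing one layer at a time. A weight matrix is removed with an operator norm, and an activation with a contraction lemma. Truong (2022) organizes this argument around the expected supremum of the norm of a vector-valued Rademacher sum. The linear step is then immediate in any norm, so the scope of the method depends on the cost of the activation step. In this work, we find that cost.

### 1.1 Related Papers

The scalar contraction lemma (Ledoux and Talagrand, 1991) underlies the network bounds of Bartlett and Mendelson (2002), Neyshabur et al. (2015) and Golowich et al. (2018). Truong (2022) gives width-free versions for an enlarged class $\mathcal H_+$. His Theorem 2 treats leaky ReLU in every $\ell_p$, and his Theorem 3 treats every Lipschitz activation in $\ell_\infty$. He also states width-free inequalities for odd and even maps in $\ell_1$ (Lemmas 6 and 8) and for dense ReLU layers in $\ell_p$ (Lemma 13).

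Maurer (2016) proved a vector contraction inequality with one sign for each sample and coordinate. He also showed that the version with one sign per sample has no dimension-free constant in $\ell_2$. Zatarain-Vera (2019) adapted that counterexample to other exponents $p>1$. Foster and Rakhlin (2019) bound Lipschitz images of a class by the worst-case complexities of its coordinates. These works concern general Lipschitz functions of a vector. For networks with bounded spectral norms, lower bounds that grow with the width appear in Golowich et al. (2018), Neyshabur et al. (2018) and Vardi et al. (2022). Our example combines Maurer's device of switching samples off with a Hadamard construction like that of Neyshabur et al. (2018). At $p=2$ the phenomenon is therefore already known.

Our upper bound rests on a geometric statement, Theorem 6. For the $\ell_1$ ball it follows from a classical inequality of Orlicz (1933). A relative for stationary Gaussian processes is Pisier's theorem that the space of almost surely continuous random Fourier series has cotype 2 (see Marcus and Pisier, 1981). Theorem 6 assumes no invariance. Its proof uses the theorems of Talagrand (1987) and Bednorz and Latała (2014), together with the degrees-of-freedom formula for projections (Stein, 1981; Meyer and Woodroofe, 2000).

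### 1.2 Contributions

- We give an example showing that Truong's Theorem 2 extends to no activation outside the span of $x$ and $|x|$ when $p<\infty$. It also shows that his Lemmas 6, 8 and 13 need a factor growing with the width.
- We prove that the example is optimal up to an absolute constant. For $1\le p<2$, the classical upper bound $2m^{1/p}$ improves to $C\sqrt m$.
- For each normalized absolute norm before the activation, we identify the largest absolute norm after it for which contraction is width-free. From $\ell_p$ to $\ell_q$, this happens exactly when $q=\infty$ or $1/p-1/q\ge 1/2$.

To our knowledge, no width-free inequality of this form for arbitrary classes and activations was known for any $q<\infty$.

### 1.3 Other Notations

The letter $C$ denotes absolute constants, which we do not optimize. The signs $\varepsilon_i$ are independent and uniform, $\odot$ is the coordinatewise product, and $\mathbf 1=(1,\dots,1)$. Scalar functions act on vectors coordinatewise. For a sample $x_1,\dots,x_n$, a class $\mathcal H$ of $\mathbb R^m$-valued functions, a norm $X$ on $\mathbb R^m$ and a set $K\subset\mathbb R^n$, put
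$$
\mathcal R_X(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big\|\frac1n\sum_{i=1}^n\varepsilon_ih(x_i)\Big\|_X,
\qquad
b(K)=\mathbb E\sup_{y\in K}|\langle\varepsilon,y\rangle|.
$$
We write $\mathcal R_p$ when $X=\ell_p$, and $\mathcal H_+=\{h,-h,|h|:h\in\mathcal H\}$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|W\|_{q,p}$ is the operator norm from $\ell_q$ to $\ell_p$.

A norm is *absolute* if $|a|\le|a'|$ coordinatewise implies $\|a\|\le\|a'\|$. It is *normalized* if each basis vector $e_j$ has norm one. A norm with both properties lies between $\ell_\infty$ and $\ell_1$. For such a norm $X$, define
$$
\|a\|_{X^\sharp}=\max_{\|z\|_2\le1}\|a\odot z\|_X=\max_{\|u\|_{X^*}\le1}\|a\odot u\|_2. \tag{1}
$$
This norm is again absolute and normalized. By Hölder's inequality,
$$
(\ell_p)^\sharp=\ell_{p^\sharp},\qquad 1/p^\sharp=(1/p-1/2)_+ .
$$
For $a\ge0$ and $\tau>0$ we have $\sqrt{a_j}\,|z_j|\le(\tau a_j+z_j^2/\tau)/2$. Taking norms and optimizing $\tau$ gives
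$$
\|\sqrt a\|_{X^\sharp}\le\|a\|_X^{1/2}. \tag{2}
$$

## 2. Sharp Contraction Lemmas for Vector-Valued Classes

Our starting point is Talagrand's lemma.

**Lemma 1** (Ledoux and Talagrand, 1991, Theorem 4.12). *If $\psi:\mathbb R\to\mathbb R$ is $\mu$-Lipschitz and $\psi(0)=0$, then $b(\psi(K))\le2\mu\,b(K)$ for every $K\subset\mathbb R^n$.*

Applied to the set of all coordinates of all $h\in\mathcal H$, it gives
$$
\mathcal R_q(\psi\circ\mathcal H)\le m^{1/q}\,\mathcal R_\infty(\psi\circ\mathcal H)\le2\mu\, m^{1/q}\,\mathcal R_p(\mathcal H). \tag{3}
$$

From now on, $X$ is a normalized absolute norm and $Y$ is an absolute norm on $\mathbb R^m$. Let $\gamma(X,Y)$ be the least constant such that
$$
\mathcal R_Y(\psi\circ\mathcal H)\le\gamma(X,Y)\,\mu\,\mathcal R_X(\mathcal H)
$$
for all samples, all classes and all $\mu$-Lipschitz $\psi$ with $\psi(0)=0$. We compare it with
$$
\kappa(X,Y)=\max_{a\ne0}\frac{\|a\|_Y}{\|a\|_{X^\sharp}} .
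$$
The next two theorems are proved in Appendices A and B.

**Theorem 2** (Lower bounds). *The following hold with finite classes on at most $2m$ sample points.*

*(a) For all $X,Y$ there is a class with*
$$
\mathcal R_Y(\mathrm{ReLU}\circ\mathcal H)\ge\tfrac14\,\kappa(X,Y)\,\mathcal R_X(\mathcal H)>0 .
$$

*(b) Let $\psi$ be Lipschitz and nonlinear, with $\psi(0)=0$. There is $c_\psi>0$ such that, for all $m$ and all $p,q\in[1,\infty]$, some class satisfies*
$$
\mathcal R_q(\psi\circ\mathcal H)\ge c_\psi\, m^{(1/q-1/p^\sharp)_+}\,\mathcal R_p(\mathcal H)>0 .
$$

*(c) If moreover $\psi$ is not of the form $\alpha x+\beta|x|$, then (b) holds with $\mathcal R_p(\mathcal H_+)$ in place of $\mathcal R_p(\mathcal H)$.*

**Theorem 3** (Contraction). *For every sample, every class $\mathcal H$ and every $\mu$-Lipschitz $\psi$ with $\psi(0)=0$,*
$$
\mathcal R_{X^\sharp}(\psi\circ\mathcal H)\le C\mu\,\mathcal R_X(\mathcal H).
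$$
*In particular,*
$$
\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_{i=1}^n\varepsilon_i\psi(h(x_i))\Big\|_2\le C\mu\;\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_{i=1}^n\varepsilon_ih(x_i)\Big\|_1 . \tag{4}
$$

**Corollary 4.** *We have $\frac14\kappa(X,Y)\le\gamma(X,Y)\le C\kappa(X,Y)$. Hence, with absolute implied constants,*
$$
\gamma(\ell_p,\ell_q)\asymp m^{(1/q-1/p^\sharp)_+},
\qquad
\gamma(\ell_p,\ell_p)\asymp m^{\min\{1/2,\,1/p\}},
$$
*and*
$$
\tfrac14\|\mathbf 1\|_X^{1/2}\le\gamma(X,X)\le C\min\{\|\mathbf 1\|_X,\sqrt m\}. \tag{5}
$$

*Proof.* The first claim combines Theorems 2(a) and 3, and the $\ell_p$ formulas follow from $(\ell_p)^\sharp=\ell_{p^\sharp}$. The lower bound in (5) is (2) with $a=\mathbf 1$. For the upper bound, $\|a\|_X\le\|\mathbf 1\|_X\|a\|_\infty\le\|\mathbf 1\|_X\|a\|_{X^\sharp}$. Also, $z=\mathbf 1/\sqrt m$ in (1) gives $\|a\|_X\le\sqrt m\,\|a\|_{X^\sharp}$. ∎

**Remark 5.** These results settle how far the lemmas of Truong (2022) extend for coordinatewise activations.

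- The proof of his Theorem 2 works for every $\psi(x)=\alpha x+\beta|x|$. By Theorem 2(c), for $p<\infty$ no other activation vanishing at zero has a width-free bound, even with $\mathcal H_+$.
- His Theorem 3 fails in every $\ell_p$ with $p<\infty$. More generally, (5) shows that $\gamma(X,X)$ is bounded only for norms uniformly equivalent to $\ell_\infty$.
- His Lemmas 6 and 8 fail by a factor of order $\sqrt m$ for $\psi=\tanh$ and $\psi=|\cdot|$, respectively. They enlarge $\mathcal H$ by coordinatewise sign changes, which leave $\mathcal R_1$ unchanged. His Lemma 13 fails for $p<\infty$ already with $W=I$.

Theorem 3 is derived from the following result, proved in Appendix C. It says that any set can be enlarged, at constant cost in complexity, so that an inequality of Orlicz type holds.

**Theorem 6.** *Let $K\subset\mathbb R^n$ satisfy $0<b(K)<\infty$. There is a norm $\|\cdot\|_{K'}$ on $\mathbb R^n$, whose unit ball $K'$ has $b(K')\le C\,b(K)$, with the following property. For every $m$ and all $t_1,\dots,t_m\in\mathbb R^n$,*
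$$
\sum_{j=1}^m\eta_jt_j\in K\ \text{ for all }\eta\in[-1,1]^m
\quad\Longrightarrow\quad
\sum_{j=1}^m\|t_j\|_{K'}^2\le1 .
$$

Theorem 3 uses the same activation in every coordinate. This assumption cannot be dropped (see Appendix E).

**Proposition 7.** *Let $m=2^d$ with $d\ge1$. There are odd $1$-Lipschitz functions $\psi_1,\dots,\psi_m$ and a class $\mathcal H$ such that $\Psi(a)=(\psi_j(a_j))_j$ satisfies $\mathcal R_\infty(\Psi\circ\mathcal H)\ge\frac15\sqrt d\;\mathcal R_1(\mathcal H)>0$.*

## 3. Rademacher Complexity and Generalization Bounds for DNNs

### 3.1 Rademacher complexity bounds

Let $\mathcal F_0$ be any vector-valued class. Fix $q_0,p_1,\dots,p_L\in[1,\infty]$ and put $q_l=p_l^\sharp$ for $l\ge1$. Let $\psi_l$ be $\mu_l$-Lipschitz with $\psi_l(0)=0$. For arbitrary fixed widths, define
$$
\mathcal F_l=\{\psi_l(Wf):f\in\mathcal F_{l-1},\ \|W\|_{q_{l-1},p_l}\le\beta_l\}.
$$

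**Corollary 8.** $\ \mathcal R_{q_L}(\mathcal F_L)\le\mathcal R_{q_0}(\mathcal F_0)\prod_{l=1}^L(C\mu_l\beta_l)$.

*Proof.* At each layer, apply Theorem 3 and then move $W$ outside the Rademacher sum. ∎

By Theorem 2, the activation step cannot be made width-free with any exponent below $p_l^\sharp$.

**Remark 9.** The loss in Theorem 2 occurs in actual networks. Let $n=m+1$ be a power of two, and let $x_i\in\{\pm1\}^n$ be the rows of a Hadamard matrix. In the notation of Appendix A, the matrix $W_\omega=\frac1n\sum_i\omega_iv_ix_i^T$ has spectral norm at most one, and $W_\omega x_i=\omega_iv_i$. By (7), the networks $m^{-1/2}\mathbf 1^T\mathrm{ReLU}(W_\omega x)$ have complexity at least $\sqrt m/4$. Theorem 14 of Truong (2022), with $p=2$, would bound it by $2\sqrt2$. This agrees with the width-dependent lower bounds cited in Section 1.1.

### 3.2 Generalization bounds

Let $(x_i,y_i)$ be i.i.d. with $y_i\in\{\pm1\}^m$. Let $\mathcal H$ be a countable, uniformly bounded class and $\phi$ a $\mu$-Lipschitz loss. Denote by $G_j(h)$ the difference between the expected and empirical values of $\phi([y]_j[h(x)]_j)$, and put $\mathcal M=\{(x,y)\mapsto y\odot h(x):h\in\mathcal H\}$.

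**Corollary 10.** $\ \mathbb E\sup_{h\in\mathcal H}\|(G_j(h))_{j\le m}\|_{X^\sharp}\le C\mu\,\mathbb E\,\mathcal R_X(\mathcal M)$.

*Proof.* The gaps do not change when $\phi$ is replaced by $\phi-\phi(0)$. Symmetrize and apply Theorem 3. ∎

## 4. Comparison with Maurer's Bound

For a fixed Euclidean unit vector $w$, Corollary 4 of Maurer (2016) gives
$$
\mathbb E\sup_h\frac1n\sum_i\varepsilon_i\langle w,\psi(h(x_i))\rangle\le\sqrt2\,\mu\;\mathbb E\sup_h\frac1n\sum_{i,j}\varepsilon_{ij}[h(x_i)]_j . \tag{6}
$$
Inequality (4) bounds the left side by $C\mu\mathcal R_1(\mathcal H)$, even with a supremum over $w$ inside the expectation.

Let $n\ge m$, and let $\mathcal H$ consist of all functions whose $n\times m$ matrix of values has spectral norm at most $\sqrt n$. Then $\mathcal R_1(\mathcal H)\le\sqrt m$. The expectation on the right of (6) equals $n^{-1/2}\,\mathbb E\sum_ks_k$, where the $s_k$ are the singular values of $(\varepsilon_{ij})$. Since $\sum s_k^2=nm$ and $\mathbb E\sum s_k^4\le nm(n+m)$, Hölder's inequality shows that it is at least $m/\sqrt2$.

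On this class, (6) thus gives order $m$, while (4) gives order $\sqrt m$. The latter is sharp, because the class contains the ReLU example of Appendix A with $a=\mathbf 1$. In particular, Theorem 3 cannot be obtained by estimating the right side of (6). For other classes, (6) can be the smaller bound.

## Appendix A. Proof of Theorem 2

Let $n$ be the least power of two exceeding $m$. Take $m$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$, and call the resulting rows $v_1,\dots,v_n\in\{\pm1\}^m$. Then $\sum_iv_i=0$ and $\frac1n\sum_iv_iv_i^T=I$.

Given a nonzero vector $a\ge0$ and numbers $c\in\mathbb R$ and $\lambda>0$, let $\mathcal H$ consist of the functions
$$
h_\omega(x_i)=a\odot(c\mathbf 1+\lambda\omega_iv_i),\qquad\omega\in\{0,1\}^n .
$$
Bessel's inequality gives $\|\frac1n\sum_i\varepsilon_i\omega_iv_i\|_2\le1$. Since $\|a\|_X\le\sqrt m\|a\|_{X^\sharp}$, we obtain
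$$
0<\mathcal R_X(\mathcal H)\le\lambda\|a\|_{X^\sharp}+|c|\,\|a\|_X/\sqrt n\le(\lambda+|c|)\|a\|_{X^\sharp}.
$$
For the lower bound, choose $\omega_i=1$ exactly when $\varepsilon_i=1$. Each column contains equally many signs of both kinds, so
$$
\mathbb E\,\frac1n\sum_i\varepsilon_i\psi(h_\omega(x_i))=\frac14\big[\psi((c+\lambda)a)+\psi((c-\lambda)a)-2\psi(ca)\big]. \tag{7}
$$
By Jensen's inequality, $\mathcal R_Y(\psi\circ\mathcal H)$ is at least the $Y$-norm of this vector.

For (a), take $c=0$, $\lambda=1$, and $a\ge0$ attaining $\kappa(X,Y)$. The vector (7) is then $a/4$.

For (b), a continuous function whose second differences all vanish is affine. So there are $c,\lambda$ with $D=\psi(c+\lambda)+\psi(c-\lambda)-2\psi(c)\ne0$. The value $\kappa(\ell_p,\ell_q)=m^{(1/q-1/p^\sharp)_+}$ is attained at $a=e_1$ or at $a=\mathbf 1$. In both cases (7) equals $Da/4$, and we may take $c_\psi=|D|/(4\lambda+4|c|)$.

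For (c), $\psi$ fails to be affine on at least one of the two closed half-lines. We can therefore choose $|c|\ge\lambda$. Then $|h|=\pm h$ for each $h\in\mathcal H$, so $\mathcal R_p(\mathcal H_+)=\mathcal R_p(\mathcal H)$. ∎

## Appendix B. Proof of Theorem 3

Identify each $h$ with its $n\times m$ matrix of values $t$, with columns $t_1,\dots,t_m$. Put
$$
K=\{tu:t\in\mathcal H,\ \|u\|_{X^*}\le1\},
$$
so that $b(K)=n\mathcal R_X(\mathcal H)$. The cases $b(K)\in\{0,\infty\}$ and $\mu=0$ are trivial. After rescaling $\mathcal H$ and $\psi$, we may assume $b(K)=\mu=1$. Let $K'$ be given by Theorem 6.

Fix $t\in\mathcal H$. The dual of an absolute norm is absolute. Hence, if $\|u\|_{X^*}\le1$, Theorem 6 applies to the vectors $u_jt_j$ and gives $\sum_ju_j^2\|t_j\|_{K'}^2\le1$. By (1), this means $\|(\|t_j\|_{K'})_j\|_{X^\sharp}\le1$.

The inequalities of Khintchine and Jensen also give
$$
\|(\|t_j\|_2)_j\|_X\le\sqrt2\,\|(\mathbb E|\langle\varepsilon,t_j\rangle|)_j\|_X\le\sqrt2\,\mathbb E\|t^T\varepsilon\|_X\le\sqrt2 .
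$$
Put $\lambda_j=\|t_j\|_{K'}+\|t_j\|_2^{1/2}$. By (2), $\|\lambda\|_{X^\sharp}\le3$, and in particular every $\lambda_j\le3$.

For integers $l\ge-2$, define
$$
K_l=\{y:\|y\|_{K'}\le2^{-l},\ \|y\|_2\le4^{-l}\},
\qquad
\xi_l=2^l\sup_{y\in K_l}|\langle\varepsilon,\psi(y)\rangle| .
$$
Lemma 1 gives $\mathbb E\xi_l\le2b(K')\le C$. By the Efron–Stein inequality, $\sup_{v\in V}|\langle\varepsilon,v\rangle|$ has variance at most $2\sup_{v\in V}\|v\|_2^2$. Thus $\operatorname{Var}\xi_l\le2\cdot4^{-l}$, and $\xi=\sup_l\xi_l$ satisfies
$$
\mathbb E\xi\le\sup_l\mathbb E\xi_l+\sum_{l\ge-2}(\operatorname{Var}\xi_l)^{1/2}\le C .
$$
If $t_j\ne0$, choose $l$ with $2^{-l-1}<\lambda_j\le2^{-l}$. Then $t_j\in K_l$, so $|\langle\varepsilon,\psi(t_j)\rangle|\le2\lambda_j\xi$. This is also true when $t_j=0$. Therefore
$$
\|(\langle\varepsilon,\psi(t_j)\rangle)_j\|_{X^\sharp}\le6\xi .
$$
Since $\xi$ does not depend on $t$, the theorem follows. ∎

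## Appendix C. Proof of Theorem 6

Let $\eta$ be uniform on $[-1,1]^m$. For any matrix $t$ with $m$ columns, including a single row,
$$
\mathbb E\|t\eta\|_2^2=\tfrac13\|t\|_F^2,\qquad\mathbb E\|t\eta\|_2^4\le\tfrac13\|t\|_F^4 . \tag{8}
$$
The second bound follows by expansion for one row, and then by Minkowski's inequality in general.

Write $d(t,A)=\mathbb E\operatorname{dist}(t\eta,A)$, with the Euclidean distance. Let $P_E$ be the orthogonal projection onto a subspace $E$, and let $\Pi_S$ set the coordinates in $S$ to zero.

We need three lemmas. The first says that if $t\eta$ is usually near a small set, then the columns of $t$ are jointly near a low-dimensional subspace. This subspace can be guessed with not too small probability, without knowing $t$. The proof is in Appendix D.

**Lemma 11.** *There is an absolute constant $C_1\ge1$ with the following property. Let $k\ge1$, let $N\ge1$ be an integer, and let $A\subset\mathbb R^n$ satisfy $1\le|A|\le e^k$. There is a random subspace $E$, taking finitely many values and with $\dim E\le C_1Nk$, such that for every $m$ and every $t\in\mathbb R^{n\times m}$,*
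$$
\mathbb P\big(\|t-P_Et\|_F\le2^{-N}\|t\|_F+40\,d(t,A)\big)\ge e^{-C_1Nk}.
$$

**Lemma 12.** *Let $k,N\ge1$ be integers and $\theta=2^{-N}$. For each $x\in\mathbb R^n$ there is a set $D_k(x)$ of at most $(6\theta^{-2})^k$ vectors such that $\operatorname{dist}(\Pi_Sx,D_k(x))\le\theta\|\Pi_Sx\|_2$ whenever $|S|\le k$.*

*Proof.* Let $J$ index the $k(1+\theta^{-2})$ entries of $x$ that are largest in absolute value, or all entries if there are fewer. Put $D_k(x)=\{\Pi_Ix:I\subset J,\ |I|\le k\}$. Its size is at most $(e(1+\theta^{-2}))^k$.

Take $I=S\cap J$. The error is zero if $J$ contains all indices. Otherwise its square is
$$
\sum_{i\in S\setminus J}x_i^2\le k\min_{i\in J}x_i^2\le\theta^2\sum_{i\in J\setminus S}x_i^2 . \qquad∎
$$

The third lemma combines the Bernoulli theorem (Bednorz and Latała, 2014, Theorem 1.1) with the majorizing measure theorem (Talagrand, 1987, 2005).

**Lemma 13.** *For every finite $K_0\subset\mathbb R^n$ there are sets $\mathcal A_l\subset\mathbb R^n$, $l\ge0$, with $|\mathcal A_l|\le2^{2^l}$, such that each $y\in K_0$ can be written as $y=a+g$ with*
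$$
\|a\|_1+\sum_{l\ge0}2^{l/2}\operatorname{dist}(g,\mathcal A_l)\le C\,b(K_0).
$$

We now prove the theorem.

**Step 0: constants and normalization.** For an integer $N$, let $\theta=2^{-N}$ and let $R$ be the least power of two with $R\ge20C_1N^2$. Fix $N$ so large that $600\,\theta R\le1$. Then $N$, $\theta$ and $R$ are absolute constants. Put $k_s=R^s$, and let $s_*$ be the least $s\ge0$ with $k_s\ge n$.

Rescale so that $b(K)=1/2$. By Khintchine's inequality, $K$ lies in the Euclidean unit ball. Apply Lemma 13 to a finite subset of $K$ that is $1$-dense in the $\ell_1$ distance, and absorb the rounding error into $a$. We obtain sets $A_s$ with $|A_s|\le2^{k_s}$ and a Borel decomposition $y=a(y)+g(y)$ on $K$ such that
$$
\|a(y)\|_1+\sum_s\sqrt{k_s}\operatorname{dist}(g(y),A_s)\le C. \tag{9}
$$

**Step 1: random subspaces that depend only on $K$.** We construct $E_0,\dots,E_{s_*-1}$ with $\dim E_s\le k_{s+1}$. Suppose that $E_r$ has been drawn for all $r<s$.

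For each $r<s$, multiply a $\theta^{s-r}$-net of the unit sphere of $E_r$ by the multiples of $\theta^s$ in $[0,1]$. Call the result $V_{r,s}$, with $V_{r,s}=\{0\}$ if $E_r=\{0\}$. We can arrange that $|V_{r,s}|\le2\theta^{-s}(3\theta^{r-s})^{k_{r+1}}$, and we have
$$
\operatorname{dist}(v,V_{r,s})\le\theta^{s-r}\|v\|_2+\theta^s\qquad(v\in E_r,\ \|v\|_2\le1). \tag{10}
$$
Using Minkowski sums, define
$$
X_s=A_s-\sum_{r<s}V_{r,s},\qquad B_s=\bigcup_{x\in X_s}D_{2k_s}(x).
$$
Since $\sum_{r<s}(s-r)k_{r+1}\le4k_s$ and $s^2\le2k_s$,
$$
\log|B_s|\le k_s+2N\sum_{r<s}(s-r)k_{r+1}+2Ns^2+7Nk_s\le20Nk_s .
$$
Draw $E_s$ according to Lemma 11 for the set $B_s$, with $k=20Nk_s$. Its dimension is at most $20C_1N^2k_s\le k_{s+1}$, and the probability in that lemma is at least $e^{-k_{s+1}}$. Denote the joint law of the subspaces by $\mathbb P$.

**Step 2: the residuals of a matrix.** Fix $t=(t_1,\dots,t_m)$ with $t\eta\in K$ for all $\eta\in[-1,1]^m$. By (8), $\|t\|_F\le\sqrt3$. Write $a=a(t\eta)$, $g=g(t\eta)$ and $\alpha_i=\mathbb E|a_i|$.

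Let $S_s$ index the $\min\{k_s,n\}$ largest entries of $\alpha$, with ties broken so that these sets increase. For any realization of the subspaces, define
$$
z_0=\Pi_{S_0}t,\qquad\Delta_s=P_{E_s}z_s,\qquad z_{s+1}=\Pi_{S_{s+1}}(z_s-\Delta_s),\qquad\delta_s=\|z_s\|_F .
$$
Then $z_s=\Pi_{S_s}(t-\sum_{r<s}\Delta_r)$ and $z_{s_*}=0$. Each $\Delta_r$ is a product of orthogonal projections applied to $t$, so $\|\Delta_r\eta\|_2\le1$.

Let $\mathrm{tail}_k(x)$ be the Euclidean norm of $x$ after its $k$ largest entries in absolute value are removed. If $x^*$ is the decreasing rearrangement of $|x|$, then $\mathrm{tail}_{2^l}(x)\le\sum_{j\ge l}2^{j/2}x^*_{2^j}$. Summing gives $\sum_l2^{l/2}\mathrm{tail}_{2^l}(x)\le C\|x\|_1$. By (9) and $\theta\sqrt R\le1/2$, the numbers
$$
\rho_s=\mathbb E\operatorname{dist}(g,A_s)+\mathbb E\,\mathrm{tail}_{k_s}(a)+\theta^{-4}\mathrm{tail}_{k_s}(\alpha)+s\theta^s
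$$
therefore satisfy $\sum_s\sqrt{k_s}\,\rho_s\le C$. They do not depend on the subspaces.

We claim that, for every realization of $E_0,\dots,E_{s-1}$,
$$
d(z_s,B_s)\le3\theta\delta_s+2\sum_{r<s}\theta^{s-r}\delta_r+2\rho_s . \tag{11}
$$
In proving this, all expectations are over $\eta$ only.

Let $U$ consist of those indices, among the $k_s$ largest entries of $|a|$, for which $|a_i|>\theta^{-4}\alpha_i$. By Markov's inequality, each index belongs to $U$ with probability at most $\theta^4$. Put $\Pi=\Pi_{S_s\cup U}$. Applying Cauchy–Schwarz and (8) to each row gives
$$
\mathbb E\|z_s\eta-\Pi z_s\eta\|_2^2=\sum_i\mathbb E\big[(z_s\eta)_i^2\,1_{\{i\in U\}}\big]\le\theta^2\delta_s^2 .
$$
The definition of $U$ gives
$$
\|\Pi a\|_2\le\mathrm{tail}_{k_s}(a)+\theta^{-4}\mathrm{tail}_{k_s}(\alpha).
$$
By (10), there is $x=x(\eta)\in X_s$ with
$$
\Big\|g-\sum_{r<s}\Delta_r\eta-x\Big\|_2\le\operatorname{dist}(g,A_s)+\sum_{r<s}\theta^{s-r}\|\Delta_r\eta\|_2+s\theta^s .
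$$
Now $\Pi z_s\eta=\Pi a+\Pi(g-\sum_{r<s}\Delta_r\eta)$. The last three displays thus show that $\zeta=\|z_s\eta-\Pi x\|_2$ satisfies
$$
\mathbb E\zeta\le\theta\delta_s+\sum_{r<s}\theta^{s-r}\delta_r+\rho_s .
$$
Since $|S_s\cup U|\le2k_s$, Lemma 12 yields
$$
\operatorname{dist}(z_s\eta,B_s)\le\zeta+\theta\|\Pi x\|_2\le2\zeta+\theta\|z_s\eta\|_2 .
$$
Taking expectations proves (11).

**Step 3: a change of measure.** Define a law $\mathbb Q$, depending on $t$, as follows. Given the past, draw $E_s$ from its conditional law under $\mathbb P$, conditioned further on the event of Lemma 11 for the matrix $z_s$. This makes sense because $z_s$ is determined by the past. The law of $(E_0,\dots,E_s)$ under $\mathbb Q$ has density at most
$$
e^{k_1+\dots+k_{s+1}}\le e^{2k_{s+1}} \tag{12}
$$
with respect to its law under $\mathbb P$.

By (11), $\mathbb Q$-almost surely,
$$
\delta_{s+1}\le121\,\theta\delta_s+80\sum_{r<s}\theta^{s-r}\delta_r+80\rho_s .
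$$
Let $\bar\delta_s$ be the deterministic sequence that satisfies this recursion with equality and starts from $\bar\delta_0=\sqrt3$. Then $\delta_s\le\bar\delta_s$.

Put $\Sigma=\sum_{s\le s_*}\sqrt{k_s}\,\bar\delta_s$. Multiplying the recursion by $\sqrt{k_{s+1}}$ and summing gives
$$
\Sigma\le C+\sqrt R\Big(121\theta+80\sum_{j\ge1}(\theta\sqrt R)^j\Big)\Sigma\le C+281\,\theta R\,\Sigma\le C+\tfrac12\Sigma .
$$
As $\Sigma$ is finite, it is bounded by an absolute constant.

**Step 4: the norm.** For $\varepsilon\in\{\pm1\}^n$, define
$$
M_s(\varepsilon)=\mathbb E_{\mathbb P}\exp\big(\|P_{E_s}\varepsilon\|_2^2/4\big),
\qquad
M(\varepsilon)=\sum_{s<s_*}e^{-k_{s+1}}M_s(\varepsilon).
$$
These functions depend on neither $t$ nor $m$. For a fixed subspace $E$ and a standard Gaussian vector $Z$,
$$
\mathbb E_\varepsilon e^{\|P_E\varepsilon\|_2^2/4}=\mathbb E_Z\mathbb E_\varepsilon e^{\langle P_EZ,\varepsilon\rangle/\sqrt2}\le\mathbb E_Ze^{\|P_EZ\|_2^2/4}=2^{\dim E/2}.
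$$
Hence $\mathbb E_\varepsilon M\le1$, and $\Xi=1+\sqrt{12+4M}$ has mean at most $5$.

For every $\varepsilon$, Jensen's inequality and (12) give
$$
\mathbb E_{\mathbb Q}\|P_{E_s}\varepsilon\|_2^2\le8k_{s+1}+4\log M_s(\varepsilon)\le k_{s+1}(12+4M(\varepsilon)). \tag{13}
$$

The residuals telescope to
$$
t=(I-\Pi_{S_0})t+\sum_{s<s_*}\big[P_{E_s}z_s+(I-\Pi_{S_{s+1}})(I-P_{E_s})z_s\big].
$$
The map $I-\Pi_{S_s}$ keeps at most $k_s$ coordinates. Reading off column $j$, we get
$$
|\langle\varepsilon,t_j\rangle|\le\|t_j\|_2+\sum_{s<s_*}\big(\|P_{E_s}\varepsilon\|_2+\sqrt{k_{s+1}}\big)\|z_se_j\|_2 .
$$
Average this under $\mathbb Q$, using Cauchy–Schwarz and (13). For every $\varepsilon$ we obtain
$$
|\langle\varepsilon,t_j\rangle|\le\Xi(\varepsilon)\,\lambda_j,
\qquad
\lambda_j=\|t_j\|_2+\sum_{s<s_*}\sqrt{k_{s+1}}\,\big(\mathbb E_{\mathbb Q}\|z_se_j\|_2^2\big)^{1/2}.
$$
By the triangle inequality, $\|\lambda\|_2\le\sqrt3+\sqrt R\,\Sigma\le C_*$ for an absolute constant $C_*$. Define
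$$
\|y\|_{K'}=\max_{\varepsilon\in\{\pm1\}^n}\frac{|\langle\varepsilon,y\rangle|}{C_*\,\Xi(\varepsilon)} .
$$
This norm depends only on $K$. It satisfies $\sum_j\|t_j\|_{K'}^2\le1$, and $b(K')\le C_*\mathbb E\,\Xi\le10C_*\,b(K)$. ∎

## Appendix D. Proof of Lemma 11

We first prove a one-step version, with $C_0=10^6$.

**Claim.** *There is a random subspace $E'$, taking finitely many values and with $\dim E'\le C_0k$, such that every $t\ne0$ with $d(t,A)\le\|t\|_F/40$ satisfies*
$$
\mathbb P\big(\|P_{E'}t\|_F^2\ge\|t\|_F^2/24\big)\ge e^{-C_0k}.
$$

Let $B$ be the convex hull of $0$ and the vectors $\pm a/\|a\|_2$ for $a\in A\setminus\{0\}$. Write $h_B(y)=\max_{v\in B}\langle y,v\rangle$. For a standard Gaussian vector $Z$,
$$
h_B(y)\ge\|y\|_2-\operatorname{dist}(y,A),\qquad\mathbb Eh_B(Z)\le\sqrt{2\log(2|A|)}\le2\sqrt k . \tag{14}
$$

Let $f$ be the nearest-point map onto the polytope $B$. It is Lipschitz and piecewise affine. At almost every $w$ its derivative is $P_{F(w)}$, where $F(w)$ is the direction space of the smallest face containing $f(w)$.

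Put $\tau=1/(200\sqrt k)$. Define $E'=F(\tau Z)$ if this space has dimension at most $19200k$, and $E'=\{0\}$ otherwise.

Now fix $t$ as in the claim. Scaling $t$ and $A$ by the same positive number does not change $B$, so assume $\|t\|_F^2=3$. Let $y=t\eta$ and $W=y+\tau Z$, with $Z$ independent of $\eta$. By (8) and Hölder's inequality, $\mathbb E\|y\|_2^2=1$ and $\mathbb E\|y\|_2\ge1/\sqrt3$.

*The space $F(W)$ captures part of $t$.* The point $f(W)$ maximizes $\langle W,v\rangle-\|v\|_2^2/2$ over $v\in B$. Compare it with one half of a vertex attaining $h_B(y)$, which is independent of $Z$. By (14),
$$
\mathbb E\langle y,f(W)\rangle\ge\frac12\mathbb Eh_B(y)-\frac18-\tau\,\mathbb Eh_B(Z)\ge\frac12\Big(\frac1{\sqrt3}-\frac{\sqrt3}{40}\Big)-\frac18-\frac1{100}\ge\frac18 .
$$
For smooth $\varphi$, integration by parts gives $\mathbb E[\eta_j\varphi(\eta)]=\mathbb E[\frac{1-\eta_j^2}2\partial_j\varphi(\eta)]$. Apply this to $\varphi(\eta)=\mathbb E_Z\langle t_j,f(t\eta+\tau Z)\rangle$ and sum over $j$:
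$$
\mathbb E\langle y,f(W)\rangle=\sum_j\mathbb E\Big[\frac{1-\eta_j^2}2\|P_{F(W)}t_j\|_2^2\Big]\le\frac12\mathbb E\|P_{F(W)}t\|_F^2 .
$$
So the ratio $\|P_{F(W)}t\|_F^2/\|t\|_F^2$, which lies in $[0,1]$, has mean at least $1/12$. It is therefore at least $1/24$ with probability at least $1/24$.

*The space $F(W)$ has small dimension.* Gaussian integration by parts gives
$$
\tau\,\mathbb E\dim F(W)=\mathbb E\langle Z,f(W)\rangle\le2\sqrt k .
$$
Hence $\mathbb E\dim F(W)\le400k$, and the dimension exceeds $19200k$ with probability at most $1/48$.

*Removing the dependence on $t$.* Let $G$ be the set of $w$ for which $\dim F(w)\le19200k$ and $\|P_{F(w)}t\|_F^2\ge\|t\|_F^2/24$. Let $\nu$ and $\nu_0$ be the laws of $W$ and $\tau Z$. We have shown that $\nu(G)\ge1/48$. The data-processing inequality and convexity of relative entropy give
$$
\nu(G)\log\frac1{\nu_0(G)}-\log2\le\mathrm{KL}(\nu\,\|\,\nu_0)\le\frac{\mathbb E\|y\|_2^2}{2\tau^2}=20000k .
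$$
Thus $\nu_0(G)\ge e^{-C_0k}$, which proves the claim.

**Iteration.** Start from $E=\{0\}$ and repeat the following $34N$ times. With $Q=I-P_E$, draw $E'$ from the claim for the set $QA$, and replace $E$ by $E+E'$. This procedure does not involve $t$, and the final dimension is at most $34C_0Nk$.

Fix $t$. The residual $\|Qt\|_F$ never increases, and $d(Qt,QA)\le d(t,A)$ in every round. While the residual exceeds $40\,d(t,A)$, the claim therefore applies to $Qt$. Moreover,
$$
\|(I-P_{E+E'})t\|_F\le\|(I-P_{E'})Qt\|_F .
$$
In each such round, with conditional probability at least $e^{-C_0k}$, the squared residual is multiplied by at most $23/24$. Since $(23/24)^{17}\le1/2$, the final residual is at most
$$
\max\{2^{-N}\|t\|_F,\ 40\,d(t,A)\}
$$
with probability at least $e^{-34C_0Nk}$. This proves the lemma with $C_1=34C_0$. ∎

## Appendix E. Proof of Proposition 7

Split the sample into blocks $I_1,\dots,I_d$ with $|I_l|=4^l$, and let $g(x_i)=2^{-l}$ for $i\in I_l$. Index the $m$ coordinates by $s\in\{\pm1\}^d$, and put $\mathcal H=\{g\,e_s:s\in\{\pm1\}^d\}$. Then
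$$
0<n\mathcal R_1(\mathcal H)=\mathbb E\Big|\sum_i\varepsilon_ig(x_i)\Big|\le\sqrt d .
$$
Let $\psi_s$ be the odd piecewise linear function that interpolates $\psi_s(2^{-l})=s_l2^{-l}/3$ for $1\le l\le d$ and is constant on $[1/2,\infty)$. All its slopes lie in $[-1,1]$. Choose $s_l$ to be the sign of $\sum_{i\in I_l}\varepsilon_i$. Khintchine's inequality then gives
$$
n\mathcal R_\infty(\Psi\circ\mathcal H)\ge\frac13\sum_{l=1}^d2^{-l}\,\mathbb E\Big|\sum_{i\in I_l}\varepsilon_i\Big|\ge\frac d{3\sqrt2}\ge\frac d5 . \qquad∎
$$
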